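# Factorized Solvers Can Take Exponential Time for Nuclear Norm Regularized Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm regularized matrix completion is a convex problem, but it is usually solved in factorized form, by alternating least squares, gradient descent or stochastic gradient descent. We show that all three methods can need exponentially many iterations, even when the factors are so wide that every local minimum is global. For every $\beta\in(0,1)$ we construct $n\times n$ instances, with ratings $\pm1$ and a specific regularization parameter, on which the methods with high probability do not reach relative error $n^{-\beta}$ within $2^{n^c}$ iterations, where $c=c(\beta)>0$. We assume exact arithmetic, a Gaussian start of width at least $n$ and scale between $2^{-n^c}$ and $1$, and upper bounds on the step sizes. The lower bound persists when Gaussian noise of variance at most one is added to every rating, and it also holds for the weighted nuclear norm.

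## 1 Introduction

We ask how long the standard solvers take to approximate the convex problem

$$\min_{Z\in\mathbb R^{n\times n}}\ f_\lambda(Z):=\tfrac12\|(Z-Y)_\Omega\|_F^2+\lambda\|Z\|_*\,,\tag{1}$$

where $Y$ holds the ratings observed on $\Omega\subseteq[n]^2$. These solvers work with the factorized formulation

$$\min_{U,V\in\mathbb R^{n\times r}}\ \tfrac12\|(UV^T-Y)_\Omega\|_F^2+\tfrac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big).\tag{2}$$

**Motivation and Applications.** Giesen, Jaggi and Laue [2012] reduce the computation of a whole regularization path to a bounded number of calls to an arbitrary optimizer, whose answers are checked by the duality gap. With the rank-one method of Hazan [2008] and Jaggi and Sulovský [2010], each call has a running time guarantee. They also allow the factorized methods common in recommender systems [Zhou et al., 2008, Koren et al., 2009], and point to local minima as the reason why these lack such a guarantee.

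That obstacle disappears with width. For $r\ge n$, Problems (1) and (2) have the same optimal value. For $r>n$, every stationary point of (2) is rank deficient, since it satisfies $U^TU=V^TV$, and so every local minimum is global [Bach et al., 2008]. Moreover, randomly started gradient descent with small steps does not converge to strict saddle points [Lee et al., 2016]. One might therefore hope that wide factorized solvers are polynomial time algorithms for (1), at least on noisy data.

**Contributions.** We refute this hope. Our main result, Theorem 6, gives instances with ratings $\pm1$ on which the error stays above $n^{2-\beta}$ for $2^{n^c}$ iterations, while $f_\lambda(0)\le n^2/2$. It applies to

- alternating least squares (ALS),
- gradient descent (GD) with step size at most $1/(2\lambda)$, and
- stochastic gradient descent (SGD), run in epochs, with step size at most $n^{-1/c}$.

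It holds in exact arithmetic, with high probability over a Gaussian start of any width $r\ge n$ and any scale in $[2^{-n^c},1]$. The ratings may be changed by an arbitrary matrix of spectral norm at most $n^{2/3}$. In comparison, Hazan's method, run on the ball of the optimal nuclear norm, reaches the same accuracy in $O(n^{3\beta})$ steps.

The proof uses a parameterized problem. When the gradient changes slowly, the singular values of the factors follow its eigenvalues *in sorted order*. A descent direction can thus be handed, again and again, to a singular value that has been shrinking since the start. We make the optimizer itself drive the parameter that causes these exchanges.

**Related Work.** The closest earlier result is by Du et al. [2017], who build a smooth non-convex function on which gradient descent passes a chain of saddle points with geometrically growing waiting times. We use this idea too. Their function is assembled piece by piece for the purpose, whereas ours must come from a convex problem with single observed entries. Li, Luo and Lyu [2021] describe the rank-by-rank progress of factorized gradient flow from small starting points. The hardness results of Hardt et al. [2014] concern rank constraints, which are absent here.

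Positive results use additional structure, such as incoherence and random sampling [Jain et al., 2013, Ge et al., 2016], restricted isometry [McRae and Zhang, 2026], or a Gaussian population loss [Martin et al., 2023]. Others modify the algorithm, by additive noise [Jin et al., 2017] or by eigenvector steps [Laue, 2012]. For diagonal problems the factorized flow is mirror descent [Amid and Warmuth, 2020], so non-commuting gradients are essential for us. We know of no earlier exponential lower bound for ALS, GD or SGD on (2) at full width.

Two of our tools adapt classical ideas: adiabatic transport through avoided eigenvalue crossings [Born and Fock, 1928, von Neumann and Wigner, 1929], and the graph transform [Hirsch et al., 1977].

**Notation.** We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, $A\bullet B=\mathrm{Tr}(A^TB)$, and $x^+=\max(x,0)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $A_\Omega$ equals $A$ on $\Omega$ and zero elsewhere. Rating matrices vanish outside $\Omega$.

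Throughout, $K$ is a sufficiently large integer. The other parameters are powers of $K$, chosen one after another. The symbol $\Pi$ denotes a bound that is polynomial in $K$ and the parameters already chosen, and it may change from line to line.

## 2 The Factorized Flow

One iteration of ALS minimizes (2) exactly over $U$ and then over $V$. One iteration of GD is a gradient step on (2) with step size $s$. One iteration of SGD visits every $(i,j)\in\Omega$ once, in any order, and takes a step of size $s$ on

$$\tfrac12(u_i^Tv_j-Y_{ij})^2+\tfrac\lambda2\big(\|u_i\|^2/n_i+\|v_j\|^2/n'_j\big).$$

Here $u_i,v_j$ are rows of $U,V$, and $n_i,n_j'$ count the ratings in row $i$ and column $j$.

Each method obtains the new factors by multiplying the old ones from the left by a matrix. The following notion retains this property. For $\delta=0$ it is the Bures–Wasserstein gradient flow, see for example [Zhang and Peyré, 2026].

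**Definition 1.** *A $\delta$-flow of a function $F$ on $\mathbb S^d$ is a continuous, piecewise $C^1$ curve $X(t)=W(t)W(t)^T$ with*

$$W'=-\big(\nabla F(X)+E(t)\big)W,\qquad \|E(t)\|\le\delta .$$

The error $E(t)$ is arbitrary. It need not be symmetric, and it may depend on the future of the curve.

We often argue by continuity: we assume some bounds on a maximal time interval, and show that they hold there strictly, so that they cannot be what ends the interval.

## 3 Slowing Down the Flow

### 3.1 Stability of the Eigenvalue Order

The next lemma reduces a matrix flow to scalar equations. Its errors are relative to the weights $s_j$, however small these become.

**Lemma 2.** *Let $B\ge1\ge\gamma>0$. There is a polynomial $\Pi$ in $d,B,1/\gamma$ such that the following holds for $\delta\le\Pi^{-2}$. Let $T(t)\in\mathbb S^d$ satisfy $\|T\|\le B$ and $\|T'\|\le\delta$. Suppose its eigenvalues $\ell_0>\dots>\ell_{d-1}$ are at least $\gamma$ apart, with unit eigenvectors $y_j$. Let*

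$$S'=AS+SA^T,\qquad A=T-S+E,\qquad\|E\|\le\delta,\tag{3}$$

*where $\|S(0)/x_0-I\|\le\delta$ for some $x_0\in(0,1]$. Then there are functions $0<s_j\le2B$ with $s_j(0)\in[x_0/2,2x_0]$ such that*

$$\Big\|S-\sum_js_jy_jy_j^T\Big\|\le\Pi\delta,\qquad s_j'=2s_j(\ell_j-s_j+\epsilon_j),\qquad|\epsilon_j|\le\Pi\delta .$$

*Proof.* For $i\ne j$ we have $y_i^Ty_j'=y_i^TT'y_j/(\ell_j-\ell_i)$. In the moving basis $(y_j)$, Equation (3) therefore holds with $T=\Lambda:=\mathrm{diag}(\ell_j)$ and an error of norm at most $\delta_1=(1+d/\gamma)\delta$.

In this basis write $S=LDL^T$, with $D=\mathrm{diag}(s_j)$, $L=I+N$, and $N$ strictly lower triangular. Put $\tilde A=L^{-1}AL$. Then

$$L^{-1}L'D+D'+D(L^{-1}L')^T=\tilde AD+D\tilde A^T,$$

and hence

$$s_j'=2\tilde A_{jj}s_j,\qquad (L^{-1}L')_{ij}=\tilde A_{ij}+\frac{s_i}{s_j}\tilde A_{ji}\quad(i>j).$$

Let $\nu=\|N\|_F$. Assume that $\nu\le c\,d\delta_1/\gamma$ for a large absolute constant $c$, that $s_j\le2B$, and that $s_i\le2s_j$ for $i>j$. All three bounds hold strictly at time zero. Since $L^{-1}SL=DL^TL$,

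$$\tilde A=\Lambda-D+(\Lambda N-N\Lambda)-D(N+N^T)+O(B\nu^2+\delta_1).$$

This gives the stated equation for $s_j$, and for $i>j$ it gives

$$(L^{-1}L')_{ij}=(\ell_i-\ell_j-2s_i)N_{ij}+O(B\nu^2+\delta_1).$$

Thus $\nu'\le-\gamma\nu+O(d(B\nu^2+\delta_1))$, which preserves the first bound. The second is preserved because $\ell_j\le B$. The third is preserved because $\log(s_i/s_j)$ decreases whenever $s_i\ge s_j$. Finally, $\|S-D\|=O(B\nu)$. □

### 3.2 A Slow Parameter Path

Let $d=K+2$, $\kappa=K^{20}$ and $\theta=K^{-10}$. We choose $b$, then $1/\sigma$, then $1/\delta$ as large powers of $K$. We write $o$ for any quantity bounded in absolute value by

$$K^{O(1)}/b+(Kb)^{O(1)}\sigma+(Kb/\sigma)^{O(1)}(\delta^{1/3}+2^{-K}).$$

Our choices make it smaller than any prescribed inverse power of $K$.

For a parameter $z=(p,q,w)\in\mathbb R^3$ and $\mathbf e=e_1+\dots+e_K$, define

$$T^\circ(z)=\mathrm{diag}(p-1,\dots,p-K)\oplus\kappa\begin{pmatrix}b^2&bp\\bp&q\end{pmatrix},\qquad T(z)=T^\circ(z)+\sigma(\mathbf ee_d^T+e_d\mathbf e^T),$$

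$$\psi(z)=\tfrac12\big(K^{-2}q+K^2p/6\big)^2+\tfrac12\big(K^{-2}q+K^2w\big)^2-c_1q+c_2p,$$

where $c_1=K^4/72+(2K+1)/4$ and $c_2=K(K+1)/2-3/8$. Our objective is the jointly convex quadratic

$$\mathcal E(z,S)=\tfrac12\|S-T(z)\|_F^2+\psi(z).$$

Note that $\partial_q\psi=2K^{-4}q+p/6+w-c_1$. Put

$$\chi=\kappa^2(q-p^2)+\partial_q\psi,\qquad\mathcal Z=\{z:\ |p|\le K,\ |\chi|\le1,\ |w|\le2K^6\}.$$

On $\mathcal Z$ we have $|q-p^2|\le3K^6/\kappa^2$. Let $z_0$ be the point with $p=0$, $w=K^6$ and $\chi=0$, and let $B=\max_{\mathcal Z}\|T\|$. Let $g$ be the smaller eigenvalue of the $2\times2$ block of $T^\circ$, with unit eigenvector $y$.

**Lemma 3.** *For $z\in\mathcal Z$ the following hold.*

*(a) $g=\kappa(q-p^2)+o$ and $|g|\le\theta/4$. Also $y^T(\partial_pT)y=-2\kappa p+o$ and $y^T(\partial_qT)y=\kappa+o$.*

*(b) The eigenvalues $\ell_0>\dots>\ell_{K+1}$ of $T$ are at least $\sigma$ apart. Up to errors $o$,*

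$$\ell_j\ge p-j\ \ (1\le j\le K),\qquad\ell_j\le\max(g,p-j)\ \ (j\ge1),\qquad\ell_j\le p-j+1\ \ (j\ge2).$$

*(c) For every $S$, the pair $\hat z=(p,q+1,0)$, $\hat S=S+\kappa e_de_d^T$ satisfies $\mathcal E(\hat z,\hat S)\le\mathcal E(z,S)-K^4/100$.*

*Proof.* (a) The number $\hat g=g/\kappa$ satisfies $\hat g=q-b^2p^2/(b^2-\hat g)$, and the two coordinates of $y$ have ratio $-bp/(b^2-\hat g)$. Expand in $1/b$.

(b) By Weyl's inequality, $\ell_j$ for $j\ge1$ is within $\sigma\sqrt K$ of the $j$-th largest of $g,p-1,\dots,p-K$. This gives the three inequalities. It also gives the gaps, except when $|g-(p-l)|\le1/4$ for some $l$.

In that case, the compression of $T$ to $\mathrm{span}(y,e_l)$ has off-diagonal entry $\sigma(1+o)$ in absolute value, so its eigenvalues are at least $3\sigma/2$ apart. They have distance at least $1/2$ from the spectrum of the complementary block. Deleting an off-diagonal block moves each eigenvalue by at most its squared norm divided by this distance [Li and Li, 2005]. Here that is $O(K\sigma^2)$.

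(c) The matrix $S-T(z)$ does not change. Setting $w=0$ increases $\psi$ by at most $K^{-4}q^2/2\le1$. Raising $q$ by one then changes $\psi$ by $-c_1+O(K)$. □

By (c), it suffices to keep $z$ in $\mathcal Z$. The idea is as follows. After a short initial phase $g$ is positive, so $y$ is a descent direction. Whenever a rising eigenvalue $p-j$ meets $g$, the weight that had been growing along $y$ leaves with it, and $y$ inherits the next, much smaller weight. The parameter $p$ must then wait until the departed weight has grown to constant size.

**Lemma 4.** *Let $0<\mu\le\delta$ and $D_0=\mathrm{diag}(1,K^{11},K^{-3})$. Suppose that $S$ satisfies (3) with $T=T(z)$, and that*

$$z'=-\mu\big(D_0\nabla_z\mathcal E(z,S)+\epsilon\big),\qquad\|\epsilon\|\le\delta .$$

*Suppose that $\|z(0)-z_0\|\le\delta$ and $\|S(0)/x_0-I\|\le\delta$ with $x_0\in[2^{-2K},1]$. Then $z(t)\in\mathcal Z$ and $\|S(t)\|\le3B$ for all $t\le2^{K/8}$ at which the curve is defined.*

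*Proof.* We use the slow time $\tau=\mu t$ and denote its derivatives by a dot. While $z\in\mathcal Z$ and $\|S\|\le3B$, we have $\|T'\|\le\Pi\delta$. So Lemma 2 applies, with $\Pi\delta$ in place of $\delta$, and yields $\|S\|<3B$. The *depths* $u_j=-\frac\mu2\log s_j$ satisfy

$$\dot u_j=-\ell_j+s_j+o,\qquad-\mu\le u_j(0)\le o.\tag{4}$$

Put $\xi=\delta^{1/3}$. Each $\ell_j$ changes at rate at most $\Pi\delta$ in $t$. If $s_j=\ell_j^++\xi$, then $s_j'\le-\xi^2$. If $s_j\le\ell_j-\xi$, then $(\log s_j)'\ge\xi$. We obtain two facts.

- Once $s_j\le\ell_j^++\xi$, this remains true.
- Suppose that $s_j\ge2^{-3K}$ at some time, and that $\ell_j\ge\theta/2$ from then on. After a further slow time $\sqrt\delta$ we have $s_j\ge\ell_j-\xi$ permanently. We then call $j$ *settled*.

For $\tau\le\sqrt\delta$ we have $z=z_0+o$, and so $\ell_j\le-1/\kappa$ for $j\ge1$. At $\tau=\sqrt\delta$, index $0$ is therefore settled, and $s_j\le4^{-K}$ for $j\ge1$. From then on $s_0=\ell_0+o$, and

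$$s_j\le(p-j)^++\theta\qquad(j\ge1).\tag{5}$$

Let $\tau_0=1/2$. For $1\le i\le K-1$, let $\tau_i$ be the first time at which $p=i+\theta$. We stop the process at $\tau_{K-1}$. We work on the maximal interval on which $z\in\mathcal Z$ and, for $\tau\ge\sqrt\delta$,

$$\text{each } j\ge1\text{ satisfies }p\ge j+\theta/2\ \text{ or }\ s_j\le2^{-K}.\tag{6}$$

*Step 1: the equation for $p$.* If $p\ge j+\theta/2$, then $p-j$ is the eigenvalue of $T^\circ$ with index $j$, and it is at least $\theta/4$ away from the others. By the $\sin\Theta$ theorem [Davis and Kahan, 1970], $y_j=\pm e_j+O(\sigma\sqrt K/\theta)$. The same bound holds for the distance from $y_0$ to the top eigenvector of $T^\circ$. Hence (6) allows us to replace $T-S$ by

$$g\,yy^T+\sum_{l=1}^K(p-l-s_l)\,e_le_l^T$$

in $\nabla_z\mathcal E$, with error $o$. Lemma 3(a) now gives

$$\dot q=-K^{11}\chi+o,\qquad\dot w=-Kw-K^{-3}q+o,$$

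$$\begin{aligned}\dot p&=2p(\chi-\partial_q\psi)-\partial_p\psi-\sum_{l=1}^K(p-l-s_l)+o\\&=\tfrac12-\tfrac12(p-\tfrac12)^2+\sum_{l=1}^Ks_l-2pw+2p\chi-4K^{-4}pq-\tfrac16(q-p^2)+o.\end{aligned}$$

In particular $\dot p,\dot w=O(K^7)$. It follows that $\dot\chi=-(\kappa^2+2K^{-4})(K^{11}\chi+O(K^8))$, and so $|\chi|\le K^{-2}$. Also $w=K^6e^{-K\tau}+O(K^{-2})$. Thus the constraints on $\chi$ and $w$ in $\mathcal Z$ hold strictly, and

$$\kappa g\le K^4-K^6e^{-K\tau}.\tag{7}$$

For every $k\in\{0,\dots,K\}$, the equation for $p$ can be rearranged as

$$\dot p=\tfrac12-\tfrac12\big(p-k-\tfrac12\big)^2+\sum_{l=1}^k\big(s_l-(p-l)\big)+\sum_{l=k+1}^Ks_l-2pK^6e^{-K\tau}+O(1/K).\tag{8}$$

The right side is positive when $p$ is slightly negative, so $p\ge-o$. By (5), with $k=\lfloor p^+\rfloor$, we have $\dot p\le2/3$. Hence $p\le1/2$ until $\tau_0$, and $\tau_1\ge1$. After $\tau_0$ the exponential term is $O(1/K)$. So if $1,\dots,k$ are settled, then

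$$\dot p\ge\tfrac12-\tfrac12\big(p-k-\tfrac12\big)^2-O(1/K)\qquad(\tau\ge\tau_0).\tag{9}$$

*Step 2: the stages.* We claim that from $\tau_i$ on, the indices $1,\dots,i-1$ are settled and $p\ge i+\theta$.

The first assertion is empty for $i=1$. For $i\ge2$, assume the claim for $i-1$, and consider the first time at which $p=i-1/4$. There the left derivative of $p$ is nonnegative. By (5) and (8) with $k=i-2$,

$$0\le-\tfrac9{32}+s_{i-1}+O(1/K).$$

So $s_{i-1}\ge1/4$, and index $i-1$ settles before $\tau_i$. For every $i\ge1$, (9) with $k=i-1$ then gives $\dot p\ge1/5$ whenever $p\in[i,i+1/4]$. This proves the claim. It also shows that $p\ge i+1/4$ from time $\tau_i+2$ on.

Next we bound the length of a stage. By (4), $u_i(\tau)\le(K+1)\tau+o$. After time $\tau_i+2$ we have $\dot u_i\le-1/6$ as long as $s_i\le1/20$. So $i$ settles within a further time $6(K+1)(\tau_i+2)+1$. Then (9) with $k=i$ gives $\dot p\ge1/3$ until $\tau_{i+1}$. Similarly $\dot p\ge1/3$ between $\tau_0$ and $\tau_1$. Consequently

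$$\tau\le4\ \text{ before }\tau_1,\qquad\tau\le20K\tau_i\ \text{ between }\tau_i\text{ and }\tau_{i+1}\quad(i\ge0).\tag{10}$$

*Step 3: condition (6) holds strictly.* By Step 2, it suffices to show that $s_j\le4^{-K}$ for $j\ge i$ during the stage that ends at $\tau_i$.

For $i=1$ we use $\ell_j\le g+(p-1-g)^++o$. The middle term is at most $2\theta$. It is nonzero only after $\tau_0$, and for a time of at most $6\theta$. The function $K^5(1-e^{-K\tau})-K^4\tau$ is concave, and thus at least $K^5\tau/8$ on $[0,4]$. Since $\theta^2=1/\kappa$, (4) and (7) give $u_j\ge\tau/\kappa-\mu$. For $\tau\ge\sqrt\delta$ this is at least $K\mu$, as required.

For $i\ge2$, Lemma 3(b) gives $\ell_j\le-1/2+o$ until $\tau_{i-2}$, and $\ell_j\le\theta+o$ until $\tau_i$. By (10), $\tau\le400K^2\tau_{i-2}$ in the present stage. Therefore

$$u_j\ge0.49\,\tau_{i-2}-800K^2\theta\,\tau_{i-2}-\mu\ge0.4\,\tau_{i-2},\tag{11}$$

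which again exceeds $K\mu$. So our interval extends to $\tau_{K-1}$ or to the end of the curve.

*Step 4: geometric growth.* Suppose that $\tau_{i+1}$ is reached, where $i\ge2$. At that time $i$ is settled, so $s_i\ge1$ and $u_i\le0$. Between $\tau_i$ and $\tau_{i+1}$ we have $\dot u_i\ge-1-\theta-o$. With (11), this gives

$$\tau_{i+1}\ge\tau_i+\tfrac13\tau_{i-2}\ge\tfrac43\tau_{i-2}.$$

Hence $\tau_{K-1}$ cannot be reached before $\frac12(4/3)^{\lfloor(K-1)/3\rfloor}\ge2^{K/8}$. As $\tau\le t$, the lemma follows. □

### 3.3 Storing the Parameter in the Matrix

We now make $z$ part of the semidefinite variable. The special form of $F$ below is what matrix completion can realize.

**Theorem 5.** *There is a constant $c_0$ such that the following holds for large $K$, with $\Theta=K^{c_0}$. There is a convex quadratic*

$$F(X)=\tfrac12\sum_{a=1}^m(\varphi_a^TX\varphi_{\bar a})^2-C\bullet X\qquad\text{on }\mathbb S^{K+8},$$

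*where $a\mapsto\bar a$ is an involution without fixed points, $\sum_a\varphi_a\varphi_a^T=I$, and $m,\|C\|\le\Theta$, with the following property. Let $X$ be any $(1/\Theta)$-flow of $F$ with $\|X(0)/x_0-I\|\le1/\Theta$ for some $x_0\in[2^{-K},1]$. Then for each $t\le2^{K/8}$ we have $\|X(t)\|\le\Theta$, and there is $\hat X\succeq0$ with $\|\hat X\|\le\Theta$ and $F(X(t))\ge F(\hat X)+2$.*

*Proof.* Substitute $z=z_0+D_0^{1/2}\zeta$. Then

$$\mathcal E(\zeta,S)=\tfrac12\sum_k\big(a_k^TSa_k'+\omega_k^T\zeta\big)^2+\mathcal L(\zeta,S),$$

with $d^2+2$ terms, an affine function $\mathcal L$, and coefficients bounded by $\Pi$. Choose $M$ as a large power of $K$ and let $R=M^{3/2}$. In this proof $\Pi$ does not depend on $M$.

*The function.* Split $X$ into diagonal blocks $X_1\in\mathbb S^d$, $X_2\in\mathbb S^6$ and an off-diagonal block $X_{12}$. Call the positions $(a,a+3)$ and $(a+3,a)$ of $X_2$ *free*, for $a=1,2,3$, and let $\pi$ set the free entries to zero. Put

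$$\zeta^\circ_a=(X_2)_{a,a+3}/M,\qquad\hat a_k=(a_k,\ M^{-1/2}\omega_k,\ 0),\qquad\hat a_k'=(a_k',\ 0,\ M^{-1/2}(1,1,1)),$$

$$F_0(X)=\tfrac12\sum_k(\hat a_k^TX\hat a_k')^2+\mathcal L(\zeta^\circ,X_1)+\|X_{12}\|_F^2+\tfrac12\|\pi(X_2-RI)\|_F^2 .$$

Consider an $M^{-4}$-flow of $F_0$ with $\|X(0)/x_0-I\|\le M^{-4}$ and $x_0\in[2^{-2K},1]$. Let $x$ solve $x'=2x(R-x)$ with $x(0)=x_0$. From time $t_0=K^2/R$ on, $1-x/R\le1/M$. Define $\Xi,\zeta,J,S$ by

$$X_2=x(I+\Xi),\qquad\zeta_a=\tfrac RM\,\Xi_{a,a+3},\qquad J=X_{12}X_2^{-1},\qquad S=X_1-JX_2J^T.$$

We work on the maximal interval within $[0,2^{K/8}]$ on which

$$\|J\|_F\le1/R,\qquad\|\pi\Xi\|_F\le1/R,\qquad\|S\|\le4B,\qquad\mathrm{dist}(z,\mathcal Z)\le1 .$$

There $\|\Xi\|\le\Pi M^{-1/2}$, $\|X_{12}\|\le2$ and $\|X_1-S\|\le2/R$. Moreover

$$\hat a_k^TX\hat a_k'=a_k^TSa_k'+\omega_k^T\zeta^\circ+O(\Pi M^{-1/2}).\tag{12}$$

So the blocks of $G=\nabla F_0+E$ are

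$$G_1=S-T(\zeta^\circ)+E_1,\quad G_{12}=X_{12}+E_{12},\quad G_{21}=X_{12}^T+E_{21},\quad G_2=(x-R)I+x\,\pi\Xi+E_2 .$$

Here $E_1,E_{12},E_{21}$ are $O(\Pi M^{-1/2})$ and $E_2=O(\Pi/M)$. The two free entries of $E_2$ with index $a$ equal $\partial_a\mathcal E(\zeta^\circ,S)/(2M)+O(\Pi M^{-3/2})$. The matrix $\tilde E_2=E_2+G_{21}J$ satisfies the same estimates.

*The dynamics.* Differentiating the definitions gives

$$\begin{aligned}S'&=-(G_1-JG_{21})S-S(G_1-JG_{21})^T,\\J'&=-G_1J-G_{12}+JG_2+JG_{21}J-SG_{21}^TX_2^{-1},\\\Xi'&=-(x\,\pi\Xi+\tilde E_2)(I+\Xi)-(I+\Xi)(x\,\pi\Xi+\tilde E_2)^T.\end{aligned}$$

The relative growth rate of $\|S\|$ is at most $\Pi$, while that of $x$ is at least $R$ until $x=R/2$. Hence $\|S\|\le\Pi x$ throughout. The second equation then becomes

$$J'=-RJ+O(\Pi M)\|J\|+O(\Pi M^{-1/2}),$$

so $\|J\|_F\le\Pi M^{-1/2}/R$.

The third equation gives $\|\pi\Xi\|_F'\le-x\|\pi\Xi\|_F+\Pi/M$. Treating the times before and after $t_0$ separately, we get $\|\pi\Xi\|_F\le\Pi/(MR)$. Its free entries now give

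$$\zeta'=-M^{-1/2}\big(\nabla_\zeta\mathcal E(\zeta^\circ,S)+O(\Pi M^{-1/2})\big).$$

Finally $\zeta^\circ=(x/R)\zeta=\zeta+O(\Pi M^{-1/2})$, because $\zeta$ itself is this small before $t_0$.

For large $M$, the pair $(z,S)$ thus satisfies the hypotheses of Lemma 4 with $\mu=M^{-1/2}$. All four assumed bounds hold strictly, so $z\in\mathcal Z$ and $\|X\|\le2R$ until time $2^{K/8}$.

Take $(\hat\zeta,\hat S)$ from Lemma 3(c). Let $\hat X$ be block diagonal with first block $\hat S$, and with second block $RI$ plus the free entries $M\hat\zeta_a$. Then $0\preceq\hat X\preceq2RI$ and $F_0(\hat X)=\mathcal E(\hat\zeta,\hat S)$. By (12), $F_0(X)\ge\mathcal E(\zeta,S)-1\ge F_0(\hat X)+2$.

*The normal form.* Up to a constant, which we drop, $F_0(X)=\frac12\sum_k(v_k^TXv_k')^2-C\bullet X$ with polynomially many, polynomially bounded vectors. Choose an inverse power $\varrho$ of $K$ with $2\varrho^4\le1$ and $\Sigma:=\varrho^2\sum_k(v_kv_k^T+v_k'v_k'^T)\preceq I$. As pairs $(\varphi_a,\varphi_{\bar a})$ take the $(\varrho v_k,\varrho v_k')$, together with each column of $(I-\Sigma)^{1/2}$ paired with a zero vector. Then $F(X)=F_0(2\varrho^4X)/(2\varrho^4)$, and $X\mapsto2\varrho^4X$ maps flows of $F$ to flows of $F_0$ with the same error. The theorem follows for large $c_0$. □

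## 4 Applications

### 4.1 Matrix Completion

**Theorem 6.** *For every $\beta\in(0,1)$ there is $c>0$ such that, for infinitely many $n$, there are a set $\Omega\subseteq[n]^2$ with equally many entries in every row and column, ratings $Y\in\{\pm1\}^\Omega$, and $\lambda\ge n^{1-\beta}$ with the following property.*

*Let $r\ge n$ and $2^{-n^c}\le\alpha\le1$, and let the entries of $U_0,V_0$ be independent $\mathcal N(0,\alpha^2/r)$ variables. Run ALS, or GD with $s\le1/(2\lambda)$, or SGD with $s\le n^{-1/c}$, in exact arithmetic. With probability at least $1-2^{-n^c}$, each of the first $2^{n^c}$ iterates satisfies*

$$f_\lambda(UV^T)\ge\min f_\lambda+n^{2-\beta}.$$

*On the same event, the conclusion holds for all ratings $Y'$ on $\Omega$ with $\|Y'-Y\|\le n^{2/3}$.*

*Proof.* Take $F$ and $\Theta$ from Theorem 5. We choose $N_1$, then $1/\eta$, then $N_2$ as large powers of $K$, and set $n=mN_1N_2$. Here $\Pi$ may depend on $N_1$, but not on $\eta$ or $N_2$.

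*Step 1: the instance.* Index rows and columns by $[m]\times\mathbb Z_{N_1}\times[N_2]$. The entry $((a,i,k),(a',i',k'))$ is observed if

$$i'=i,\qquad\text{or}\qquad a'=a\text{ and }i'=i\pm1,\qquad\text{or}\qquad a'=\bar a .$$

This pattern is symmetric, with $(m+N_1+1)N_2$ entries per row. It is a union of blocks in an $mN_1\times mN_1$ block partition, so $\|Z_\Omega\|\le mN_1\|Z\|$ for all $Z$.

Let $\Phi$ have rows $\varphi_a^T$. Let $\Gamma$ be the lazy random walk matrix of the $N_1$-cycle, and let $\mathbf 1_N$ be the all-ones vector scaled to unit length. Define

$$P=\Phi\otimes\mathbf 1_{N_1}\otimes\mathbf 1_{N_2},\qquad\tilde C=\Phi C\Phi^T\otimes I\otimes\mathbf 1_{N_2}\mathbf 1_{N_2}^T,$$

$$A=\tfrac12\big(\Phi\Phi^T\otimes I+I\otimes\Gamma\big)\otimes\mathbf 1_{N_2}\mathbf 1_{N_2}^T .$$

Then $P^TP=I$ and $P^T\tilde CP=C$. Both $A$ and $\tilde C$ are supported on $\Omega$ and have rank at most $mN_1$. The matrix $A$ is positive semidefinite and satisfies $AP=P$. Its other eigenvalues are at most $1-\gamma$, where $\gamma=N_1^{-2}$.

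The entries of $PXP^T$ are $\varphi_a^TX\varphi_{a'}/(N_1N_2)$. For $a'=\bar a$ all of them are observed, and for any other pair $(a,a')$ at most a fraction $3/N_1$ is. For large $N_1$ and all symmetric $X$ with $\|X\|\le16\Theta^2$, it follows that

$$\big\|P^T\big(\tilde C-(PXP^T)_\Omega\big)P+\nabla F(X)\big\|\le\tfrac1{2\Theta},\tag{13}$$

$$\big|\tfrac12\|(PXP^T)_\Omega\|_F^2-C\bullet X-F(X)\big|\le\tfrac14.\tag{14}$$

Let $\lambda=N_2/2$ and $\bar Y=\lambda(A+\eta\tilde C)$. The entries of $\bar Y$ lie in $[-1,1]$. Round those in $\Omega$ independently to $\pm1$, preserving their means. An $n\times n$ matrix with independent, centered, uniformly subgaussian entries has norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$ [Vershynin, 2018, Theorem 4.4.5]. We can therefore fix $Y$ with $\|Y-\bar Y\|\le n^{2/3}$.

Now divide the factors by $\sqrt{\lambda\eta}$ and the ratings $Y'$ by $\lambda\eta$. This divides the objective by $(\lambda\eta)^2$. The new regularization parameter is $1/\eta$, and the new step size is $h\eta$ with $h=s\lambda$. The new ratings are

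$$A/\eta+\tilde C+E_0,\qquad\|E_0\|\le\eta,$$

where the bound holds for large $N_2$. We use this normalization until the last paragraph of the proof.

*Step 2: a common form for the solvers.* For ALS, let $H_0,H_1,H_2,\dots$ be $V_0,U_1,V_1,\dots$, and put $h=1$, $\hat A=A$, $\hat P=P$. For GD and SGD put

$$H_k=\tfrac1{\sqrt2}\begin{pmatrix}U_k\\V_k\end{pmatrix},\qquad\hat P=\tfrac1{\sqrt2}\begin{pmatrix}P\\P\end{pmatrix},\qquad\hat A=(1-h)I+h\begin{pmatrix}0&A\\A&0\end{pmatrix}.$$

In each case $\hat A$ is symmetric, fixes $\hat P$, and has norm at most $1-h\gamma$ on the orthogonal complement. We claim that whenever $\|H_k\|\le\Theta$,

$$H_{k+1}=(\hat A+h\eta\Delta_k)H_k,\qquad\|\Delta_k\|\le\Pi,\qquad\|H_{k+1}\|\le2\Theta.\tag{15}$$

For ALS, the normal equations give this identity with $\Delta_k=\tilde C+E_0-(H_{k+1}H_k^T)_\Omega$, where $E_0$ is transposed in every second step. They imply $\|H_{k+1}\|\le(1+\Pi\eta)\Theta+\Pi\eta\|H_{k+1}\|$, and the two bounds follow.

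For GD, $\Delta_k$ is the symmetric matrix with zero diagonal blocks and upper right block $\tilde C+E_0-(U_kV_k^T)_\Omega$.

For SGD, an epoch multiplies $H_k$ by $|\Omega|$ matrices of the form $I-h\eta\,G_{ij}(H)$, each evaluated at the current factors. On $\|H\|\le2\Theta$, the $G_{ij}$ have norm and Lipschitz constant $n^{O(1)}$, and $I-h\eta\sum G_{ij}(H_k)$ is the GD matrix. Expanding the product shows that $\Delta_k$ differs from its GD value by $s\,n^{O(1)}$. This is at most $\eta$ if $c$ is small.

*Step 3: extracting a flow.* Put $\alpha_0^2=\alpha^2/(\lambda\eta)$. Let $x_0=\alpha_0^2$ for ALS and $x_0=\alpha_0^2/2$ otherwise. We take $c$ so small that $n^c\le K/8$, which ensures $x_0\in[2^{-K},1]$.

For $l\le r$, the singular values of an $l\times r$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt r$, except with probability $2e^{-t^2/2}$ [Davidson and Szarek, 2001]. Take $t=n^{1/4}$. With the probability stated in the theorem,

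$$\|H_0\|\le3\alpha_0\le\eta,\qquad\big\|\hat P^TH_0H_0^T\hat P/x_0-I\big\|\le\eta.\tag{16}$$

The rest of the proof is deterministic. Assume inductively that $\|H_k\|\le\Theta$ for $k<k_1$, where $k_1h\eta\le2^{K/8}$. Starting from $Q_{k_1}=0$, define backwards

$$\begin{aligned}B_k&=I+h\eta(\hat P^T+Q_{k+1})\Delta_k\hat P,\\Q_k&=B_k^{-1}\big(Q_{k+1}\hat A+h\eta(\hat P^T+Q_{k+1})\Delta_k(I-\hat P\hat P^T)\big).\end{aligned}$$

Then $Q_k\hat P=0$. With $\Pi$ as in (15), and provided $\|Q_{k+1}\|\le1$,

$$\|Q_k\|\le\frac{(1-h\gamma)\|Q_{k+1}\|+2h\eta\Pi}{1-2h\eta\Pi}.$$

So by induction $\|Q_k\|\le4\eta\Pi/\gamma\le1$. The definitions give $(\hat P^T+Q_{k+1})(\hat A+h\eta\Delta_k)=B_k(\hat P^T+Q_k)$. Hence the matrices $W_k=(\hat P^T+Q_k)H_k$ satisfy, with no additive error,

$$W_{k+1}=B_kW_k .$$

The norms $\nu_k=\|(I-\hat P\hat P^T)H_k\|$ satisfy $\nu_0\le\eta$ and $\nu_{k+1}\le(1-h\gamma)\nu_k+h\eta\Pi$. Thus $\|H_k-\hat PW_k\|\le\Pi\eta$. With $X_k=W_kW_k^T$, the product $Z$ of the two factors that occurs in $\Delta_k$ therefore satisfies

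$$\|Z-PX_kP^T\|\le\Pi\eta.\tag{17}$$

By (13),

$$\Big\|\frac{B_k-I}{h\eta}+\nabla F(X_k)\Big\|\le\frac1{2\Theta}+\Pi\eta .$$

Place $W_k$ at time $kh\eta$ and interpolate linearly. Within a step, $W_k=(I+O(\Pi\eta))W(t)$. For small $\eta$ we thus obtain a $(1/\Theta)$-flow of $F$. By (16) and the bound on $Q_0$, it starts as Theorem 5 requires. That theorem gives $\|H_{k_1}\|\le\sqrt\Theta+\Pi\eta\le\Theta$, which continues the induction. Since $h\eta\le1/4$, the induction covers the first $2^{K/8}$ iterations of each solver.

*Step 4: the error.* The normalized objective $f$ satisfies

$$f(Z)-f(0)=\tfrac12\|Z_\Omega\|_F^2-(\tilde C+E_0)\bullet Z+\rho(Z)/\eta,\qquad\rho(Z):=\|Z\|_*-A\bullet Z\ge0 .$$

Let $Z$ be an iterate, and let $X=X_k$ be as in (17). The rank bound on $A$ gives $\|Z\|_*\le\rho(Z)+\Pi$. Hence $\rho(Z)/\eta-E_0\bullet Z\ge-\Pi\eta$.

The remaining terms form a convex function, whose gradient at $PXP^T$ has rank at most $mN_1$ and norm at most $\Pi$. Its tangent at this point, together with (14) and (17), gives

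$$f(Z)-f(0)\ge F(X)-\tfrac12 .$$

For $\hat X$ from Theorem 5 we have $\rho(P\hat XP^T)=0$, and so $f(P\hat XP^T)-f(0)\le F(\hat X)+\frac12$. Therefore $f(Z)\ge\min f+1$.

In the original units the error is at least $(\lambda\eta)^2=n^2\eta^2/(2mN_1)^2$. Since $N_2$ is chosen last, we can ensure that this is at least $n^{2-\beta}$, and that $\lambda\ge n^{1-\beta}$. As $n$ is polynomial in $K$, a constant $c=c(\beta)>0$ meets all the requirements above. □

### 4.2 Noisy Ratings

Add independent centered Gaussian noise of variance at most one to every rating. The noise matrix has norm $O(\sqrt n)\le n^{2/3}$ with probability at least $1-2e^{-n}$, so Theorem 6 still applies. Under its assumptions, the three solvers therefore have exponential smoothed complexity, even when the noise is as large as the ratings.

### 4.3 Weighted Nuclear Norm

All rows and columns of $\Omega$ contain equally many entries. The nuclear norm weighted by the row and column frequencies is thus $\|Z\|_*/n$ on our instances. After rescaling $\lambda$, Theorem 6 also covers this regularizer, and with it the ALS variant with weighted regularization of Zhou et al. [2008].

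### 4.4 Solution Paths

Any valid duality gap is an upper bound on the error. Consider a path algorithm that calls one of the three solvers at our value of $\lambda$, from a start as in Theorem 6, and waits for a gap below $n^{2-\beta}$. With high probability it waits for $2^{n^c}$ iterations.

The convex problem itself is easy. An optimum satisfies $\|Z^*\|_*\le f_\lambda(0)/\lambda\le n^{1+\beta}$. On the nuclear norm ball of radius $\|Z^*\|_*$, Hazan's method has error $O(\|Z^*\|_*^2/k)$ after $k$ steps [Jaggi and Sulovský, 2010]. So $O(n^{3\beta})$ steps suffice.

## 5 Conclusions

Removing spurious local minima does not give factorized solvers a polynomial running time guarantee for matrix completion, and neither does noise in the ratings. In our instances a descent direction is available after a short initial phase, but the factors contain too little of it to use it. An eigenvector step introduces such a direction directly. This is a reason to use the eigenvector from the duality gap computation as an update, as in the hybrid method of Laue [2012].

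The exponent $c$ is small and we have not optimized it. The pattern $\Omega$ and the parameter $\lambda$ are chosen adversarially. The proof does not cover additive perturbations of the factors, including rounding errors, nor warm starts from other parameter values. We do not know whether exponential time can occur when $\Omega$ is uniformly random.

## References

E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

F. Bach, J. Mairal, and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

M. Born and V. Fock. Beweis des Adiabatensatzes. *Zeitschrift für Physik*, 51, 1928.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1970.

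S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NIPS*, 2017.

R. Ge, J. D. Lee, and T. Ma. Matrix completion has no spurious local minimum. *NIPS*, 2016.

J. Giesen, M. Jaggi, and S. Laue. Regularization paths with guarantees for convex semidefinite optimization. *AISTATS*, 2012.

M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

E. Hazan. Sparse approximate solutions to semidefinite programs. *LATIN*, 2008.

M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Springer, 1977.

M. Jaggi and M. Sulovský. A simple algorithm for nuclear norm regularized problems. *ICML*, 2010.

P. Jain, P. Netrapalli, and S. Sanghavi. Low-rank matrix completion using alternating minimization. *STOC*, 2013.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

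Y. Koren, R. Bell, and C. Volinsky. Matrix factorization techniques for recommender systems. *IEEE Computer*, 42(8), 2009.

S. Laue. A hybrid algorithm for convex semidefinite optimization. *ICML*, 2012.

J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

C.-K. Li and R.-C. Li. A note on eigenvalues of perturbed Hermitian matrices. *Linear Algebra and its Applications*, 395, 2005.

Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*, 2021.

S. Martin, F. Bach, and G. Biroli. On the impact of overparameterization on the training of a shallow neural network in high dimensions. arXiv:2311.03794, 2023.

A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

J. von Neumann and E. Wigner. Über das Verhalten von Eigenwerten bei adiabatischen Prozessen. *Physikalische Zeitschrift*, 30, 1929.

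R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. Y. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

Y. Zhou, D. Wilkinson, R. Schreiber, and R. Pan. Large-scale parallel collaborative filtering for the Netflix Prize. *AAIM*, 2008.
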